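# Squared Functional Systems of High Degree: Semidefinite Faces and the Number of Weighted Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's theorem represents the cone of sums of squares of a functional system as a linear image of the positive semidefinite cone, and bounds the number of squares by the size of the system. We find the asymptotically exact bound for products of degree $d\to\infty$ of any fixed system that has no zero divisors and has dimension at least three. If $n$ is the dimension of the space of products of degree $2d$, the required number of squares is $(1+o(1))\sqrt{2n}$. Moreover, the representation is one-to-one over an exposed face of dimension $(1-o(1))n$. We prove more for sums with $l$ fixed weights satisfying a parity condition, which holds for the usual certificates on a ball and on a cube. For large $d$, every list of ranks with $\sum r_j^2\le(2-\varepsilon)n$ is realized by such a face, and the required number of squares is $(1+o(1))\sqrt{2ln}$.

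## 1 Introduction

Optimization over sums of squares rests on their semidefinite representation. Nesterov [12, Theorem 1] established it for any $m$ linearly independent functions on an arbitrary set. The sums of squares of their linear combinations form the cone
$$K=\{p\in R^n:\ p=\Lambda^*(Y),\ Y\succeq0\},$$
where $Y$ has order $m$, and $m$ squares suffice for each $p\in K$. Sums with $l$ weights are described in the same way by $l$ matrices [12, Theorem 3]. For polynomials in a fixed number of variables, $Y$ has about $n^2$ entries, up to a constant factor. So the representation is very redundant, and one may ask how far this freedom allows us to lower the rank.

The standard answer is due to Choi, Lam and Reznick [6], and for general semidefinite systems to Barvinok [1] and Pataki [13]. One can always reach a rank $r$ with
$$\tfrac12r(r+1)\le n.\tag{1}$$
In low dimension, better bounds exist. Univariate polynomials need two squares. For bivariate polynomials of degree $2d$, the bound (1) gives $2d+1$, while the exact number is $d+1$. This was proved in [17], after the results of [14, 2].

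The closest lower bounds in higher dimension come from prescribing generic real zeros. Scheiderer [14, Theorem 3.13] treated polynomials in $k\ge3$ variables. Assuming a conjecture of Iarrobino and Kanev, he obtained, as $d\to\infty$, the lower bound
$$\Big(\sqrt{1-(k+1)2^{-k}}-o(1)\Big)\sqrt{2n}.$$
Blekherman, Sinn, Smith and Velasco [3] extended the method to real varieties and expressed the bound through an invariant called quadratic persistence.

We consider products of large degree of a fixed system that has no zero divisors and has dimension at least three. In this setting our results have the following features.

- The number of squares is asymptotic to $\sqrt{2n}$, whatever the system. No unproved conjecture is used.
- The cone has an exposed face of almost full dimension that is isomorphic to a positive semidefinite cone.
- For weights satisfying the parity condition of Section 2.2, we describe asymptotically all lists of ranks of unique representations. The total number of squares is asymptotic to $\sqrt{2ln}$.

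The proof borrows several known ideas. Transversality, and its stability under contraction, come from Colin de Verdière [7]. Its link with unique semidefinite completions appears in [10]. We pass from functions to monomials as in the theory of Newton–Okounkov bodies [9, 11], and from monomials to a lattice by a scaling of Viro's type [16]. The main new step is a construction on the lattice that uses almost all of the available parameters.

Section 2 states the representation theorems and reduces them to a statement about the lattice. Section 3 proves that statement. Section 4 gives applications and examines the assumptions. A routing lemma is left to the Appendix.

We identify a quadratic form $M(\xi)$ with its symmetric matrix, and write $M(\xi,\eta)$ for its bilinear form. We put $t^\alpha=\prod_i t_i^{\alpha_i}$, and $\|\cdot\|$ is the Euclidean norm. Two points of $Z^k$ are adjacent if they are at distance one. Paths and connected sets in $Z^k$ refer to this adjacency.

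## 2 Representation theorems

### 2.1 Sum of squares

Fix a finite system $\mathcal S$ of real functions on a set $\Delta$. Let $\mathcal F_d$ be the span of all products of $d$ functions from $\mathcal S$, with repetitions allowed, and let $\mathcal F_0=R$. We call $\mathcal S$ *irreducible* if the product of two non-zero functions from $\bigcup_d\mathcal F_d$ is never zero. For example, real-analytic functions on a connected manifold form an irreducible system.

By Hilbert's theorem, $\dim\mathcal F_d$ is a polynomial in $d$ for large $d$. Let $vd^k$ be its leading term. We call $k$ the *dimension* of $\mathcal S$, and put
$$n_d=\dim\mathcal F_{2d}=(2^kv+o(1))d^k.$$
Let $K_d\subset\mathcal F_{2d}$ be the cone of sums of squares of functions from $\mathcal F_d$. A *Gram matrix* of $p\in K_d$ is a matrix $Y\succeq0$ with $p(x)=\langle Yu(x),u(x)\rangle$, where $u$ is a fixed basis of $\mathcal F_d$.

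**Theorem 1** *Let $\mathcal S$ be irreducible and of dimension $k\ge3$.*

*1). Let $\varepsilon>0$ and let $d$ be large enough. For each integer $r\ge0$ with $r^2\le(2-\varepsilon)n_d$, there is an $r$-dimensional subspace of $\mathcal F_d$ whose sums of squares form an exposed face of $K_d$. Every point of this face has exactly one Gram matrix.*

*2). The least number of squares that suffices for all $p\in K_d$ is $(1+o(1))\sqrt{2n_d}$ as $d\to\infty$.*

This is the case of the single weight $1$ in Theorem 2 below.

### 2.2 Sum of weighted squares

Let $\mathcal S$ be irreducible. The homogeneous relations between its functions define an irreducible projective variety of dimension $k$ whose real points are Zariski dense. Such a variety has a non-singular real point. Near any non-singular real point, the real locus is an analytic manifold of dimension $k$, and every neighbourhood of the point is Zariski dense (see [4, Chapters 2 and 3]).

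Choose such a point, local analytic coordinates $t\in R^k$ centred at it, and $u_0\in\mathcal F_1$ not vanishing there. We call this choice a *chart*. The rule $f\mapsto f/u_0^d$ embeds $\mathcal F_d$ into the convergent power series in $t$, and it respects products. Order the monomials by degree, and lexicographically within each degree. Then each non-zero $f\in\mathcal F_d$ has a *lowest term*.

Fix non-zero weights $\bar q_j\in\mathcal F_{2e_j}$, $j=1,\dots,l$, that are non-negative on $\Delta$. We call them *separated* if, in some chart, their lowest terms $\gamma_jt^{\sigma_j}$ satisfy
$$\gamma_j>0,\qquad \sigma_i\not\equiv\sigma_j\pmod{2Z^k}\quad(i\ne j).\tag{2}$$
The single weight $1$ is separated. More generally, suppose that $g_1,\dots,g_s$ vanish at a non-singular real point and have independent differentials there. We can include them among the coordinates. Hence any weights that are distinct square-free products of the $g_i$, the empty product included, are separated.

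Consider the cone
$$K_d(\bar q)=\Big\{\sum_{j=1}^l\bar q_j\sum_i q_{ij}^2:\ q_{ij}\in\mathcal F_{d-e_j}\Big\}\subset\mathcal F_{2d}.$$
A linear functional $c$ on $\mathcal F_{2d}$ defines a block-diagonal quadratic form on $\bigoplus_j\mathcal F_{d-e_j}$:
$$\Lambda(c):\ (q_1,\dots,q_l)\mapsto\sum_j\langle c,\bar q_jq_j^2\rangle.$$
By [12, Theorem 3], the cone consists of the points $\Lambda^*(Y)$ with $Y=\operatorname{diag}(Y_1,\dots,Y_l)\succeq0$. We again call $Y$ a Gram matrix. A representation with $r_j$ squares at the $j$th weight exists exactly when some Gram matrix has $\operatorname{rank}Y_j\le r_j$ for all $j$.

**Theorem 2** *Let $\mathcal S$ be irreducible and of dimension $k\ge3$, and let the weights be separated.*

*1). If $Y$ has the least rank among the Gram matrices of $p\in K_d(\bar q)$, then the ranks $r_j$ of its blocks satisfy $\sum_jr_j(r_j+1)\le2n_d$.*

*2). For each $\varepsilon>0$ there is $d_0$ with the following property. Let $d\ge d_0$, and let the integers $r_j\ge0$ satisfy*
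$$\sum_jr_j^2\le(2-\varepsilon)n_d.$$
*Then there are subspaces $W_j\subset\mathcal F_{d-e_j}$ of dimensions $r_j$ such that the sums with $q_{ij}\in W_j$ form an exposed face of $K_d(\bar q)$. Every point of this face has exactly one Gram matrix. In particular, the face is linearly isomorphic to the product of the positive semidefinite cones of orders $r_1,\dots,r_l$.*

*3). The least total number of squares that suffices for all $p\in K_d(\bar q)$ is $(1+o(1))\sqrt{2ln_d}$ as $d\to\infty$.*

Item 1 is the known bound [6, 1, 13]. Item 2 is its asymptotic converse. We prove the theorem in Section 2.4.

### 2.3 Transversal combinations

Let $M_i$ be finitely many block-diagonal quadratic forms on $E=E_1\oplus\dots\oplus E_l$. We call a combination $M=\sum\lambda_iM_i$ *transversal of type* $(r_1,\dots,r_l)$ if:

- $M\succeq0$, and $\ker M=\bigoplus W_j$ with $W_j\subset E_j$ and $\dim W_j=r_j$;
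- the restrictions of the $M_i$ to $\ker M$ span all block-diagonal forms on $\ker M$.

Zero coefficients are allowed. We need a stability result that permits some unbounded perturbations.

**Lemma 1** *Let $M=\sum\lambda_iM_i$ be transversal, with kernel $W$. Let $M_i(\tau)$ and $P_i(\tau)$ be block-diagonal forms with $M_i(\tau)\to M_i$ as $\tau\to0$. Assume that each $P_i(\tau)$ is positive semidefinite, vanishes on $W$, and is zero unless $\lambda_i>0$. Then for small $\tau$ there are $\lambda_i(\tau)\to\lambda_i$ such that*
$$\sum\lambda_i(\tau)\,[M_i(\tau)+P_i(\tau)]$$
*is transversal of the same type.*

**Proof:**
Write $E=W\oplus W'$, respecting the blocks. Choose a set of indices for which the forms $M_i|_W$ are a basis of the block-diagonal forms on $W$. Identify a vector $z$ supported on these indices with $\sum z_iM_i|_W$. Put
$$\delta=\max_i\|M_i(\tau)-M_i\|,\qquad N=\sum(\lambda_i+z_i)[M_i(\tau)+P_i(\tau)].$$
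The forms $P_i(\tau)$ affect only the part of $N$ on $W'\times W'$. For small $z$ their contribution is positive semidefinite. Thus, for small $z$ and $\tau$,
$$N_{11}=z+O(\delta),\qquad N_{12}=O(\|z\|+\delta),\qquad N_{22}\succeq\gamma I,$$
with a fixed $\gamma>0$.

The Schur complement $s(z)=N_{11}-N_{12}N_{22}^{-1}N_{21}$ is block-diagonal and continuous in $z$. It equals $z+O(\delta+\|z\|^2)$. Hence $z\mapsto z-s(z)$ maps a ball of radius $O(\delta)$ into itself. Brouwer's theorem gives a point of this ball with $s(z)=0$. There $N\succeq0$, and
$$\ker N=\{w+Gw:\ w\in W\},\qquad G=-N_{22}^{-1}N_{21}=O(\delta).$$

For $\|w\|\le1$, the values of $\sum(\lambda_i+z_i)M_i(\tau)$ at $w+Gw$ tend uniformly to zero. Since $N$ vanishes at these vectors, the same is true of $\sum(\lambda_i+z_i)P_i(\tau)$, and hence of each $P_i(\tau)$. So the restriction of $M_i(\tau)+P_i(\tau)$ to $\ker N$, viewed as a form in $w$, tends to $M_i|_W$. The spanning condition follows. □

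**Lemma 2** *Let $l=1$, $P\succeq0$ and $E_0=\ker P$. Suppose that $\sum\lambda_iM_i|_{E_0}$ is transversal of type $r$. Then some combination $\sum\lambda_i'M_i+\lambda P$ is transversal of type $r$, with $\lambda>0$ and with $\lambda'_i>0$ whenever $\lambda_i>0$.*

**Proof:**
Multiply the coordinates in a complement of $E_0$ by $\tau$. After this substitution $M_i$ tends to $M_i|_{E_0}\oplus0$, and $\tau^{-2}P$ becomes $P$. Apply Lemma 1, with no unbounded terms, to the transversal combination $\sum\lambda_i(M_i|_{E_0}\oplus0)+P$. □

An *elementary cube* is a set $F=F_1\times\dots\times F_k$, where each $F_i$ consists of one integer or of two consecutive integers. For a finite set $A\subset Z^k$, a *local form* on $R^A$ is a positive multiple of
$$\Big(\sum_{\alpha\in F}y^\alpha\xi_\alpha\Big)^2,\qquad F\subset A\text{ an elementary cube},\quad y_1,\dots,y_k<0.\tag{3}$$
Examples are $\xi_\alpha^2$, and $(\xi_\alpha-\xi_\beta)^2$ for adjacent $\alpha,\beta$. A combination of local forms is *admissible* if all its terms with $|F|>1$ have positive coefficients.

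**Theorem 3** *Let $Q\subset R^k$, $k\ge3$, be a compact convex set with non-empty interior. There is a constant $C$ such that, for all large $d$ and all integers $r$ with*
$$0\le r\le\big(1-Cd^{-1/(13k^2)}\big)\sqrt{2^{k+1}d^k\operatorname{vol}Q},$$
*some admissible combination of local forms on $R^{dQ\cap Z^k}$ is transversal of type $r$.*

The proof is given in Section 3.

### 2.4 Reduction to the lattice

Fix a chart satisfying (2). Let $A_d\subset Z_+^k$ be the set of exponents of the lowest terms of functions from $\mathcal F_d$. Gaussian elimination gives $|A_d|=\dim\mathcal F_d$. Also $A_d+A_{d'}\subset A_{d+d'}$. Since the centre of the chart is non-singular, $A_1$ contains $0$ and the coordinate vectors.

The next fact is standard [9, 11]. We include a short proof.

**Lemma 3** *For each $\delta>0$ there is a convex body $Q$ with $\operatorname{vol}Q\ge(1-\delta)v$ such that, for every fixed $e$, we have $dQ\cap Z^k\subset A_{d-e}$ for all large $d$.*

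**Proof:**
Put $D_j=\frac1j\operatorname{conv}A_j$, and let $Q\subset\operatorname{int}D_j$ be a convex body. Let $b$ be the sum of all coordinates of all points of $A_j$, and put $d'=\lfloor(d-e-b)/j\rfloor$.

For large $d$, each lattice point of $dQ$ has the form $\sum_{\alpha\in A_j}\lambda_\alpha\alpha$ with $\lambda_\alpha\ge0$ and $\sum\lambda_\alpha=d'$. Rounding the coefficients down gives a point of $A_{jd'}$. The remainder is a non-negative integer vector with coordinate sum at most $b$, so it lies in $A_b$. This proves the inclusion. Counting points also gives $\operatorname{vol}D_j\le v$.

Each $D_j$ contains the standard simplex, so the volume bound makes these sets uniformly bounded. Moreover, $D_j\subset D_{ij}$. Let $D$ be the closure of the increasing union $\bigcup D_{j!}$. Since $A_d\subset dD$, we get $v\le\operatorname{vol}D=\lim\operatorname{vol}D_{j!}$. Thus $Q$ can be chosen with the required volume. □

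**Proof of Theorem 2:**
1). If the inequality fails, there is a non-zero block-diagonal symmetric matrix $H$ with $\Lambda^*(H)=0$ whose range lies in that of $Y$. Moving from $Y$ along $H$ or $-H$, we reach a Gram matrix of smaller rank.

2). It suffices to find a transversal combination of forms $\Lambda(c_i)$ of type $(r_1,\dots,r_l)$. Indeed, let $\Lambda(c)$ be its sum and $\bigoplus W_j$ its kernel. Then $c$ is non-negative on the cone. For $Y\succeq0$, we have $\langle c,\Lambda^*(Y)\rangle=0$ exactly when the range of each $Y_j$ lies in $W_j$. By transversality, such a $Y$ is determined by the numbers $\langle\Lambda(c_i),Y\rangle=\langle c_i,\Lambda^*(Y)\rangle$.

We build the combination in three steps. We may assume $\varepsilon<1$.

*Local forms.* Take $Q$ from Lemma 3 with $\delta=\varepsilon/8$. Cut it by parallel hyperplanes into a fixed number $N\ge10l/\varepsilon$ of layers of equal volume. Put
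$$N_j=1+\Big\lfloor\frac{Nr_j^2}{(1-\varepsilon/8)\,2^{k+1}d^k\operatorname{vol}Q}\Big\rfloor.$$
For large $d$ we have $\sum N_j\le l+(1-\varepsilon/5)N\le N-l$. So we can choose unions $Q_j$ of $N_j$ consecutive layers, with an unused layer between any two of them. Only finitely many bodies $Q_j$ can occur. Therefore "large $d$" below does not depend on the $r_j$.

Let the $j$th block have coordinates $\xi_{j\alpha}$, $\alpha\in A_{d-e_j}$. Apply Theorem 3 with $r=r_j$ to the coordinates with $\alpha\in dQ_j$, and add $\xi_{j\alpha}^2$ for all the others. We obtain an admissible transversal combination of type $(r_1,\dots,r_l)$. The $j$th part of its kernel is supported in $dQ_j$.

*Monomials.* For $t>0$ consider the form
$$M_t(\xi)=\sum_{i=1}^lt^{\sigma_i}\Big(\sum_{\alpha\in A_{d-e_i}}t^\alpha\xi_{i\alpha}\Big)^2.$$
In all these forms make the same substitution
$$\xi_{i\alpha}\mapsto(-1)^{\alpha_1+\dots+\alpha_k}\,\tau^{\|\alpha+\sigma_i/2\|^2}\xi_{i\alpha},\qquad\tau>0.$$

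Take a term (3) of our combination, belonging to block $j$. Let $z$ be the centre of $F+\sigma_j/2$, and let $\rho=\frac14\dim F\le k/4$. Set $t_s=|y_s|\tau^{-2z_s}$ for $s=1,\dots,k$. A positive multiple of $M_t$ then becomes
$$\sum_{i=1}^l|y^{\sigma_i-\sigma_j}|\Big(\sum_\alpha y^\alpha\,\tau^{\|\alpha+\sigma_i/2-z\|^2-\rho}\,\xi_{i\alpha}\Big)^2.\tag{4}$$
The lattice points nearest to the centre of $F$ are exactly the points of $F$, and their squared distance from it is $\rho$. Hence the $j$th block of (4) tends to (3) as $\tau\to0$.

Now let $i\ne j$. If $F$ is a point, then $\rho=0$, and by (2) all exponents of $\tau$ in block $i$ are positive. This block tends to zero.

If $|F|>1$, write the inner sum in block $i$ as $f+f'$, where $f'$ collects the terms with $\alpha\in dQ_i$. The coefficients of $f$ are $O(\tau^{-k/4})$. Since $Q_i$ and $Q_j$ are a positive distance apart, the coefficients of $f'$ are $O(\tau^{k})$ when $d$ is large. Therefore $(f+f')^2=f^2+o(1)$. The form $f^2$ is positive semidefinite and vanishes on the kernel of our combination. By admissibility, the term under consideration has a positive coefficient.

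Thus Lemma 1 applies. Fix a small $\tau$ and undo the substitution. We get a transversal combination of finitely many forms $M_t$, of the required type.

*Functions.* Choose a basis $u_{j\alpha}$ of $\mathcal F_{d-e_j}$ with lowest terms $t^\alpha$. Let $b$ bound the degrees of all these exponents and of the $\sigma_j$. Take $w_s=1+\eta^s$ with a small $\eta>0$. Then $\langle w,\alpha\rangle<\langle w,\beta\rangle$ whenever $\alpha$ has degree at most $b$ and precedes $\beta$.

For small $\theta>0$, let $c_{t,\theta}$ be evaluation in the chart at $(\theta^{w_1}t_1,\dots,\theta^{w_k}t_k)$. In the bases
$$\gamma_j^{-1/2}\,\theta^{-\langle w,\alpha+\sigma_j/2\rangle}\,u_{j\alpha},$$
the form $\Lambda(c_{t,\theta})$ tends to $M_t$ as $\theta\to0$. One more application of Lemma 1 proves Item 2.

3). Item 1 and the Cauchy–Schwarz inequality give $\sum r_j\le\sqrt{2ln_d}$. For the lower bound, apply Item 2 with $r_j=\lfloor\sqrt{(2-\varepsilon)n_d/l}\rfloor$. A relative interior point of the face has a unique Gram matrix, of rank $\sum r_j$. □

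## 3 Quadratic forms on a lattice

We now prove Theorem 3. Almost all of $dQ$ will be filled with identical boxes, called rods. Each rod will supply all products between two small sets of variables. The rest of the space will carry the variables from one rod to another.

### 3.1 Forms on a box

Consider the box $\prod_{i=1}^k\{1,\dots,N_i\}$, where $N_i\ge3$. Call the $i$th coordinate of a point *extreme* if it equals $1$ or $N_i$. Define three sets of points:

- $Z$: the first coordinate is extreme, or all the others are extreme;
- $Z'$: all coordinates but the first are extreme, and the first is not;
- $Z''$: the first coordinate is extreme, and no other is.

The points of $Z'\cup Z''$ are the *terminals*.

Let $V_i\subset R^{N_i}$ consist of the vectors vanishing at both ends, and let $H_i$ consist of the affine functions of the index. Put
$$U'=V_1\otimes H_2\otimes\dots\otimes H_k,\qquad U''=H_1\otimes V_2\otimes\dots\otimes V_k.$$
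Restriction identifies $U'$ with $R^{Z'}$, and its vectors vanish on $Z\setminus Z'$. The same holds for $U''$ and $Z''$. Let $U^0$ consist of the vectors vanishing on $Z$. Then the vectors vanishing on $Z\setminus(Z'\cup Z'')$ form the space $U'\oplus U''\oplus U^0$.

Let $\mathcal T_i$ be the space of symmetric tridiagonal matrices of order $N_i$. Let $\Omega_i\in\mathcal T_i$ have $2$ on the diagonal and $-1$ next to it. Put $\mathcal T=\bigotimes\mathcal T_i$ and $\Omega=\bigotimes\Omega_i\succ0$.

**Lemma 4** *1). The form $\Omega$ is a combination, with positive coefficients, of local forms that span $\mathcal T$.*

*2). The space $U^0$ is $\Omega$-orthogonal to $U'\oplus U''$.*

*3). Every bilinear form on $U'\times U''$ is the restriction of an element of $\mathcal T$.*

**Proof:**
1). Apply the Cholesky factorization to $\Omega_i-\delta I\succ0$ with a small $\delta>0$. It shows that $\Omega_i$ is a positive combination of all the forms $\xi_s^2$ and of forms $(\xi_s+y_s\xi_{s+1})^2$, $s<N_i$, with $y_s<0$. These forms are a basis of $\mathcal T_i$. Their tensor products are local forms.

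2). For $u\in H_i$, the vector $\Omega_iu$ is supported at the two ends. Hence $\Omega$ maps $U'$ and $U''$ to vectors supported on $Z$.

3). By taking tensor products, it suffices to realize every bilinear form on $V_i\times H_i$ by some $B\in\mathcal T_i$. This amounts to prescribing the interior entries of $Be$ and $Bf$, where $e_s=1$ and $f_s=s$. We have
$$(Bf)_s-s(Be)_s=B_{s,s+1}-B_{s-1,s}.$$
Solve these equations successively for the off-diagonal entries. Then choose the diagonal to give $Be$ the prescribed entries. □

Item 3 is akin to the recovery of a rectangular resistor network from boundary measurements [8].

### 3.2 Placement of the rods

From now on $d$ is large, and implied constants depend only on $Q$ and $k$. Let $\omega$ be the largest even integer not exceeding $d^{1/(13k^2)}$. Put
$$\kappa=\omega^{2k},\qquad h=\kappa^k,\qquad b=h^2\Big\lfloor\frac d{\omega^2h^2}\Big\rfloor,\qquad L=(\omega-4)b.$$
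Then $h\le d^{2/13}$ and $b\sim d/\omega^2$. Take nested partitions of $Z^k$ into cubes: *rooms* of side $\omega b$, *cells* of side $b$, and *blocks* of side $\kappa$.

Fix an interior point $x_0$ of $Q$. Shrink $dQ$ towards $dx_0$ by the factor $1-C_1/\omega$, and keep the rooms that, as solid cubes, meet the interior of the result. For a large constant $C_1$ they lie in $dQ$. They are connected through common facets, and their number $J$ satisfies
$$J(\omega b)^k=(1-O(1/\omega))\,d^k\operatorname{vol}Q.\tag{5}$$
In particular, $J$ has order $\omega^k$.

In each room, call the outer layer of cells the *corridor*, the next layer the *margin*, and the remaining cube of side $L$ the *core*. The corridor cells of all rooms are connected through common facets. There are $O(\omega^{2k-1})$ of them. In each core we use coordinates $1\le x_i\le L$.

*Rods.* Cut every core but one into slabs of size $L\times L\times h\times\dots\times h$. Group the slabs into stacks of $h$ slabs, consecutive in direction $x_3$. Join successive slabs of a stack alternately at the facets $x_1=L$ and $x_1=1$, as follows.

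Suppose that the lower slab ends at $x_3=z$. For $1\le i\le h$, join each point of its facet at level $z+1-i$ to the corresponding point at level $z+i$. The path makes $i$ steps outwards, $2i-1$ steps in direction $x_3$, and $i$ steps back. These paths, the *hinges*, are disjoint and have depth at most $h$.

Identify the two ends of each hinge, and reflect every second slab in directions $x_1$ and $x_3$. The stack becomes a box with sides
$$h(L-1)+1,\ L,\ h,\dots,h.$$
We call it a *rod*. Each elementary cube of the rod lies in one slab, and reflections preserve the class of local forms. So every local form of a rod comes from a local form of the lattice.

The number of rods and the numbers of terminals of a rod are
$$T=\frac{(J-1)L^{k-2}}{h^{k-1}},\qquad s'=|Z'|=2^{k-1}(h(L-1)-1),\qquad s''=|Z''|=2(L-2)(h-2)^{k-2}.$$
By (5),
$$r_0:=\sqrt{2Ts's''}=(1-O(1/\omega))\sqrt{2^{k+1}d^k\operatorname{vol}Q}.\tag{6}$$
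The terminals in $Z''$ will leave the core through its facets normal to $x_1$, and those in $Z'$ through its facets normal to $x_2$. If a terminal is the identified pair of ends of a hinge, use either end.

*Crossbars.* In the remaining core, fix $x_4,\dots,x_k$ and a level $z\equiv1\pmod h$. The corresponding *crossbar* consists of the rows $\{x_2=j,\ x_3=z\}$ and the columns $\{x_1=2i-1,\ x_3=z+1\}$, where $1\le i,j\le L/2$. There are $L^{k-2}/h$ disjoint crossbars. The terminal of a row is its end on the facet $x_1=1$. The terminal of a column is its end on the facet $x_2=1$.

Suppose that $\xi$ equals $\phi$ on a row, equals $\psi$ on a column of the same crossbar, and is zero between the columns. The edge at their crossing gives the local form $(\phi-\psi)^2$. The adjacent square in directions $x_1,x_3$ carries the values $\phi,\phi,\psi,0$. With $y_1=-2$ and $y_3=-1$ it gives $(\phi-2\phi-\psi)^2$. So we obtain both forms
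$$(\phi-\psi)^2,\qquad(\phi+\psi)^2.\tag{7}$$

*Ports.* A *port* is a block of a margin that shares a facet with a corridor block. We join all terminals to distinct ports by disjoint paths.

Consider one facet of a core and the part of the margin directly in front of it. A line of this facet parallel to $x_3$ contains at most $2L/h$ terminals leaving through the facet. The ports in front of the facet form files parallel to $x_3$. Each file has $L/\kappa$ ports and faces $\kappa^{k-2}$ such lines. Since $2\kappa^{k-2}L/h\le L/\kappa$, we can assign distinct ports of the file to the terminals of these lines, preserving the order on each line.

For one line, work in the plane spanned by the line and the normal to the facet. Let the terminals have levels $a_1<\dots<a_N$. Choose levels $b_1<\dots<b_N$ in their ports. The $i$th path goes outwards to depth
$$h+N+1-i\ \text{ if }b_i>a_i,\qquad h+i\ \text{ otherwise}.$$
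It then moves to level $b_i$ and continues outwards until it enters its port. There is enough room, since $h+2L/h<b-\kappa$.

These paths are disjoint. Of two rising paths, the upper one turns first. Of two non-rising paths, the lower one turns first. A rising and a non-rising path use disjoint intervals of levels. The paths also avoid the hinges, since a slab with terminals leaving through a facet has no hinges at that facet.

*Wires.* Lemma 5 in the Appendix applies to the corridors, because $\kappa=\omega^{2k}$ and there are $O(d^k)$ blocks. Consequently, we may label any terminals by variables in any way. Then there are disjoint connected sets, the *wires*, one for each variable, containing the terminals with that label. A wire meets the cores and the hinges only at these terminals. We add to each wire the rows and columns whose terminals it contains.

### 3.3 The transversal combination

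**Proof of Theorem 3:**
Take $g=h^2$ groups of variables, each of size
$$a=\lfloor r_0/g\rfloor-s'-s''.$$
Since $k\ge3$,
$$\frac{g(s'+s'')}{r_0}=O(h^kd^{1-k/2})=O(d^{-1/26})=O(1/\omega).\tag{8}$$
Partition each group in two ways: into $\lceil a/s'\rceil$ lists of length at most $s'$, and into $\lceil a/s''\rceil$ lists of length at most $s''$. Pad short lists with zeros. Let $X_i'\in R^{s'}$ be the sum of the lists of the first kind in group $i$. Define $X_i''\in R^{s''}$ in the same way.

For $i<j$, give one rod to each pair consisting of a list of the first kind in group $i$ and a list of the second kind in group $j$. Label $Z'$ and $Z''$ by these lists, using the same ordering of the terminals in all rods. Terminals in padded positions get no label. There are enough rods, since
$$\binom g2\Big\lceil\frac a{s'}\Big\rceil\Big\lceil\frac a{s''}\Big\rceil\le\frac{g^2}2\cdot\frac{(r_0/g)^2}{s's''}=T.$$

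Next, label rows and columns so that any two variables of the same group meet in a crossbar. By (8), $a\ge L$. So this takes at most
$$g\lceil2a/L\rceil^2=O\Big(\frac{r_0^2}{gL^2}\Big)=O\Big(\frac{\omega^kL^{k-2}}{h^2}\Big)$$
crossbars, fewer than the $L^{k-2}/h$ available. Construct the wires for these labels.

Let $E_0$ consist of the vectors $\xi$ that are constant on every wire and every hinge, and vanish at the following points:

- the unlabelled points of $Z$ in each rod;
- all points outside the slabs, hinges and wires.

This space is the kernel of a sum of local forms $\xi_\alpha^2$ and $(\xi_\alpha-\xi_\beta)^2$. By Lemma 2, it suffices to construct an admissible combination whose restriction to $E_0$ is transversal.

On each rod, a vector from $E_0$ has the form $u'+u''+\zeta$. Here $u'\in U'$ and $u''\in U''$ are given by the two lists, and $\zeta\in U^0$. For an unused rod, $u'=u''=0$. The $ga$ variables and the vectors $\zeta$ of all rods are free coordinates on $E_0$.

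Call a quadratic form in the variables *internal* if it contains no products of variables from different groups. By (7), each internal form is an admissible combination of local forms whose restrictions span all internal forms. Indeed, any real coefficient of $\phi\psi$ can be obtained with positive coefficients at both forms (7). The coefficients of the squares are unrestricted.

Sum the forms $\Omega$ over all rods. By Item 2 of Lemma 4 and bilinearity, the result is
$$\sum_{\rm rods}\Omega(\zeta)+2\sum_{i<j}\Omega(X_i',X_j'')+D,$$
where $D$ is internal. Adding a suitable internal form, we obtain
$$M=\sum_{\rm rods}\Omega(\zeta)+2\sum_{i<j}\Omega(X_i',X_j'')+\lambda\sum_i\big(\|X_i'\|^2+\|X_i''\|^2\big).$$
By Item 1 of Lemma 4, this is an admissible combination. Its terms span the space $\mathcal T$ of each rod and all internal forms.

For large $\lambda$ we have $M\succeq0$, and $\ker M$ is defined by the vanishing of all $\zeta$, $X_i'$ and $X_i''$. By (8),
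$$\dim\ker M\ge g(a-s'-s'')=(1-O(1/\omega))\,r_0.\tag{9}$$

To check transversality, restrict to the subspace where all $\zeta$ vanish. Let $\phi$ and $\psi$ be variables from groups $i<j$. Some rod has $\phi$ in its first list and $\psi$ in its second. Item 3 of Lemma 4 gives $B\in\mathcal T$ with $2B(u',u'')=\phi\psi$. Then $B(u'+u'')-\phi\psi$ is internal. Thus the terms of our combination span all quadratic forms in the $ga$ variables, and hence all quadratic forms on $\ker M$.

Apply Lemma 2. Finally, add the forms $\xi_\alpha^2$ one at a time. Each addition preserves admissibility and transversality, and lowers the dimension of the kernel by at most one. Eventually the kernel is zero, so every smaller type occurs. Together with (6) and (9), this proves the theorem. □

## 4 Discussion

In Sections 4.1 and 4.2, $k\ge3$ is fixed and $d\to\infty$.

### 4.1 Polynomials on a ball and on a cube

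Take $\mathcal S=\{1,x_1,\dots,x_k\}$, so that $n_d=\binom{2d+k}k$. A boundary point of the ball, or a vertex of the cube, gives a chart satisfying (2). Theorem 2 yields the following asymptotic numbers of squares.

| Set | Weights | Number of squares |
|---|---|---|
| $R^k$ | $1$ | $\sqrt{2n_d}$ |
| ball | $1,\ 1-\sum x_i^2$ | $2\sqrt{n_d}$ |
| cube | $1,\ 1-x_1^2,\dots,1-x_k^2$ | $\sqrt{2(k+1)n_d}$ |
| cube | all square-free products of the $1-x_i^2$ | $\sqrt{2^{k+1}n_d}$ |

For $k=3$, the first line exceeds the conditional lower bound of [14] by the factor $\sqrt2$. Theorem 1 applies equally to polynomial functions on the $k$-dimensional sphere and on the rotation group $SO(3)$.

### 4.2 Trigonometric polynomials

Consider the sums $\sum_s|q_s(z)|^2$ on the torus $z_j=e^{\mathrm ix_j}$, $j=1,\dots,k$, where the complex polynomials $q_s$ have degree at most $d$ in each variable. Let $\mathcal S$ consist of the $2^k$ products whose $j$th factor is $\cos(x_j/2)$ or $\sin(x_j/2)$.

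After multiplication by $e^{-\mathrm id\sum x_j/2}$, the polynomials $q_s$ range over the complexification of $\mathcal F_d$. So one squared modulus is the same as two real squares. Here $n_d=(2d+1)^k$, and the required number of squared moduli is $(1+o(1))\sqrt{2^{k-1}d^k}$. For one variable, the Riesz–Fejér theorem gives a single term.

### 4.3 Low-rank methods

Under the assumptions of Theorem 2, the sums with a bounded total number of squares form a closed set. Indeed, for each distribution of the squares among the weights, the map $(q_{ij})\mapsto\sum\bar q_jq_{ij}^2$ is homogeneous and vanishes only at zero. Hence it is proper.

Therefore the lower bound in Item 3 holds on a non-empty open subset of the relative interior of the cone. A factorization $Y_j=R_jR_j^T$, as in [5], with at most $(1-\varepsilon)\sqrt{2ln_d}$ columns in total misses such an open set when $d$ is large.

### 4.4 The assumptions

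None of the three assumptions can simply be omitted.

- For polynomials in one or two variables, the conclusion fails by the results quoted in the Introduction.
- Two copies of a system on disjoint sets, each extended by zero to the other set, double $n_d$ without changing the number of squares.
- Repeating a weight increases $l$ without changing the number of squares.

We do not know a necessary and sufficient condition on the weights. In particular, (2) forces $l\le2^k$. We also do not know whether, under the assumptions of Theorem 1, the number of squares differs from $\sqrt{2n_d}$ by a bounded amount.

## Appendix

Let $k\ge3$. Partition $Z^k$ into cubic cells, each made of $\beta^k$ cubic blocks of side $\kappa$, where $4$ divides $\kappa$. Let $\mathcal C$ be a union of $N$ cells, connected through common facets. A port is a block outside $\mathcal C$ that shares a facet with a block of $\mathcal C$. The proof below uses random intermediate destinations, an idea from [15].

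**Lemma 5** *Assume that $\kappa\ge144k^2N$ and $2^{\kappa/4}>N\beta^k$. Let a set of ports be partitioned into classes. Then there are pairwise disjoint connected sets, one for each class, each consisting of the ports of its class and of some points of $\mathcal C$.*

**Proof:**
For each port choose a neighbouring block of $\mathcal C$, its *entry*. Order the ports of each class. For each pair of consecutive ports, choose a chain of adjacent cells between their entries. Independently for each pair, choose a uniformly random position $\rho\in\{1,\dots,\beta\}^k$.

Walk through blocks from the first entry to position $\rho$ in its cell. Do this by correcting the coordinates one at a time, starting with the direction in which the port was left and then taking the others in their natural order. Next go straight from position $\rho$ in each cell of the chain to position $\rho$ in the following cell. Finish with the reverse of the analogous walk from the second entry.

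We estimate the expected number of walks through a given block. There are at most $2kN\beta^{k-1}$ walks. The middle part of a walk can visit the block only if $\rho$ agrees with its position in $k-1$ coordinates. So the middle parts contribute at most $2k^2N$.

For the end parts, fix a facet of the cell containing the block, and a stage $j$ of the correction. At most $\beta^{j-1}$ entries on this facet agree with the block in the coordinates of the later stages. For each of them, $\rho$ agrees with the block in the coordinates of the earlier stages with probability $\beta^{1-j}$. Each port belongs to at most two walks. So the end parts contribute at most $4k^2$.

The expectation is therefore at most $\mu=6k^2N$. Put $H=\kappa/4\ge6\mu$. By independence, the probability that at least $H$ walks visit the block is at most $\mu^H/H!\le2^{-H}$. By the second assumption, we can choose the walks so that every block is visited by fewer than $H$ of them.

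Remove loops, and add the steps between ports and entries. Each block now belongs to fewer than $\kappa/2$ steps. Hence the steps can be coloured greedily with $\kappa$ colours, so that steps sharing a block have different colours.

In a block $\{1,\dots,\kappa\}^k$, define for each colour $j$ the set
$$B_j=\{x_1=x_2=j\}\cup\{x_2=j,\ x_3=1\}\cup\{x_1=j,\ x_3=2\}.$$
These sets are connected and pairwise disjoint. Any two of them are adjacent, since $(i,j,1,\dots)\in B_j$ and $(i,j,2,\dots)\in B_i$. Each $B_j$ contains a full segment of the block in every coordinate direction. So it is adjacent to its copy in every neighbouring block, and to every neighbouring port.

Replace each step of colour $j$ by the copies of $B_j$ in those of its two blocks that lie in $\mathcal C$. For each class, take the union of these sets over its walks, together with its ports. The resulting sets are connected and pairwise disjoint. □
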